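# The Range of the Network Effect in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Bid-price policies for network revenue management decide on a request by looking at a small part of the network. Resource-based policies look at the resources of the requested product, and product-based policies look one step farther. This paper asks how much revenue is lost by looking only $r$ steps away. We consider independent demand with arbitrary time-varying arrival probabilities, and we compare with the optimal dynamic program. Suppose there are $I$ resources with capacities at least $c$, each product uses at most $L$ resources, and prices differ by a factor of at most $\kappa\ge2$. Let $\Lambda=\min\{1/\sqrt c,\ \sqrt{\kappa/(cr)},\ 1/r\}$. We show that the best radius-$r$ policy loses a fraction $O(\sqrt L\,\log(2Ic)\,\Lambda)$ of the optimal revenue, and we give instances with $L\le3$ on which it loses $\Omega(\Lambda)$. The main step shows that shared capacity can be divided in advance among independently managed zones, at a cost governed by the square root of an entropy. For hotel networks, the guarantee does not depend on the number of nights. For general networks with unit capacities, some dependence on $I$ is unavoidable: no fixed radius is near-optimal on all hub-and-spoke networks, and for large fixed $L$, every fixed radius can lose almost all revenue. These results concern the information that a policy uses. We do not give a polynomial-time algorithm for general networks.

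*Key words*: Network Revenue Management, Bid-Price Control, Decentralized Control, Dynamic Programming

## 1. Introduction

In network revenue management (NRM), a seller accepts or rejects requests for products that draw on a common set of resources. The optimal decision can depend on the remaining capacity of every resource. The standard heuristics use much less information. The resource-based policies obtained from separable approximations (Topaloglu 2009, Vossen and Zhang 2015) and from dynamic programming decomposition (Liu and van Ryzin 2008) observe only the resources of the requested product.

Such policies miss part of the interaction among products, known as the network effect. Building on an example of Talluri and van Ryzin (1998), Zhang et al. (2022) propose a product-based bid-price policy that also observes the resources of neighboring products. They report substantial gains in numerical experiments. Their work raises a basic question: how far into the network must a policy look to capture the network effect?

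We call a policy *radius-$r$* if its decision on a product uses only the history of products at most $r$ steps away, where each step joins two products that share a resource. Resource-based policies have radius 1, and the product-based policy has radius 2. We allow unlimited offline computation. Our lower bounds therefore apply to every approximation architecture of a given radius and to every method of selecting its coefficients.

Two guarantees follow from familiar arguments. Static policies based on the deterministic linear program lose a fraction of about $1/\sqrt c$ when capacities are at least $c$ (Gallego and van Ryzin 1997, Talluri and van Ryzin 1998). Alternatively, one can cut a network with $I$ resources into zones and discard the products on the boundaries, as in Baker (1994) and in distributed algorithms for packing problems (Ghaffari et al. 2017). This loses about $(\log I)/r$. Together, these arguments show no benefit from network information until $r$ reaches about $\sqrt c$. Re-solving policies achieve bounded loss under stationary demand (Bumpensanti and Wang 2020, Vera and Banerjee 2021), but they observe the whole network, and their constants depend on it.

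We show that, for products of bounded size and up to a factor logarithmic in $I$ and $c$, the worst-case loss is

$$\Lambda(c,r,\kappa)=\min\left\{\frac1{\sqrt c},\ \sqrt{\frac{\kappa}{cr}},\ \frac1r\right\},\tag{1}$$

where $\kappa\ge2$ bounds the ratio of prices. The middle term and the matching lower bound are, to our knowledge, new. With a bounded price ratio, network information starts to pay at a polylogarithmic radius. The loss then falls as $1/\sqrt r$ until $r$ is of order $c$. At $r=\sqrt c$, for example, both familiar arguments give $c^{-1/2}$, whereas the correct order is $c^{-3/4}$, up to logarithms. No stationarity or nondegeneracy assumption is needed. The slow decay in $r$ contrasts with the exponential decay known for networked linear-quadratic control (Shin et al. 2023).

The upper bound rests on a result about fixed capacity allotments. Divide the products into arbitrary zones, split each shared resource once before selling starts, and let each zone solve its own dynamic program. We bound the resulting loss in terms of the entropy of the split that the optimal policy would have needed in hindsight. This result also applies to the division of seats among cooperating carriers; see Wright et al. (2010) for the coordination problems in airline alliances. The proof adapts the sequential coupling of Marton (1986), and the bound resembles the selection-bias bound of Russo and Zou (2020).

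Finally, we ask whether a radius independent of the network's size can suffice. The answer separates the two types of network tested by Zhang et al. (2022). On every hotel network, the loss is $O(1/r)$. On hub-and-spoke networks with unit capacities, the worst-case loss stays above a positive constant for every $r$. With larger products of bounded size, it can be arbitrarily close to one. These lower bounds use the overlap-gap method of Gamarnik and Sudan (2017), in the sequential form of Wein (2022). Two features of NRM require additional work: the policy knows the entire instance in advance, and it can avoid an inconvenient random input by rejecting the request.

Section 2 defines local policies. Section 3 develops the zone-based policy and the upper bounds. Section 4 presents the lower bounds, and Section 5 concludes. The proofs are in Appendix EC.1.

## 2. Preliminaries: Local Policies for Network Revenue Management

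We use the independent demand model. There are $I$ resources, indexed by $i$, with integer capacities $c_i\ge c\ge1$, where $c$ is an integer. Product $j\in\mathcal J$ uses one unit of each resource in a nonempty set $\mathbf a^j$ of size at most $L$. We identify this set with its incidence vector. Prices are scaled so that $1\le f_j\le\kappa$.

The demand path is $\omega=(\omega_1,\ldots,\omega_T)$, where $\omega_t\in\mathcal J\cup\{0\}$ and $0$ means that no request arrives. The periods are independent, with $\mathbb P(\omega_t=j)=\lambda_{t,j}$. The value function satisfies $v_{T+1}=0$ and

$$v_t(\mathbf x)=v_{t+1}(\mathbf x)+\sum_{j\in\mathcal J:\ \mathbf a^j\le\mathbf x}\lambda_{t,j}\left[f_j-v_{t+1}(\mathbf x)+v_{t+1}(\mathbf x-\mathbf a^j)\right]^+.\tag{2}$$

Write $V=v_1(\mathbf c)$ for the optimal expected revenue, and assume $V>0$.

In a *hotel network*, the resources are nights and each product is a set of consecutive nights. In a *hub-and-spoke network*, the resources are inbound and outbound legs, and each product uses at most one leg of each kind. Not every possible stay or connection needs to be a product.

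Two products are *adjacent* if they share a resource. Let $\operatorname{dist}(j,j')$ be the distance in the resulting graph.

**Definition 1.** A feasible policy has *radius $r$* if its decision on a request for $j$ in period $t$ is a function of $t$, $j$, a common random seed independent of demand, and the earlier requests and decisions, with their times, for products within distance $r$ of $j$. This function may depend arbitrarily on the instance.

Let $V_r$ be the best expected revenue of a radius-$r$ policy, for an integer $r\ge1$. We study the relative loss

$$\Delta_r=1-V_r/V.$$

The remaining capacities of the resources of $j$ are determined by sales within distance 1 of $j$. Hence every resource-based bid-price table defines a radius-1 policy. The policy (16) of Zhang et al. (2022) also reads the resources of adjacent products, so it has radius 2. The following example shows why a larger radius can matter.

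**Example 1.** A hotel first receives $D_i$ high-price requests for night $i$, for $i=1,\ldots,n$. It can fill the remaining rooms with two-night stays and with cheap one-night stays on night $n$. Let $y_i$ be the number of these stays that start on night $i$. Accepting all high-price requests and filling every room requires

$$y_i=c_i-D_i-y_{i-1},\qquad y_0=0.$$

Thus $y_n$ depends on the alternating sum of all the $D_i$. The first night matters as much as the last. If the $D_i$ are independent with variances of order $c$, then $y_n$ fluctuates on the scale $\sqrt{nc}$.

## 3. A Zone-Based Policy for Network Revenue Management

Section 3.1 bounds the cost of dividing capacity among given zones. Section 3.2 chooses the zones, and Section 3.3 states the resulting guarantees.

### 3.1. Fixed Allotments

Partition the products into *zones*. Let $n_i$ be the number of zones that use resource $i$, with $n_i=1$ for an unused resource. Resource $i$ is *shared* if $n_i\ge2$.

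An *allotment* $\mathbf z$ gives each zone $Z$ a nonnegative integer number $z_{i,Z}$ of units of resource $i$, with $\sum_Zz_{i,Z}\le c_i$. Under the *zone-based policy*, each zone solves (2) for its own products and its own allotment. Let $G(\mathbf z)$ be the sum of the zones' optimal values. If every zone has diameter at most $r$ with respect to $\operatorname{dist}$, this policy has radius $r$.

Fix a deterministic optimal policy $\pi^*$ for the whole network. A *covering rule* $\zeta$ assigns to each demand path $\omega$ an allotment that accommodates the sales of $\pi^*$ on $\omega$. The rule is evaluated in hindsight. Let $H(\zeta)$ be the Shannon entropy of $\zeta(\omega)$, with natural logarithms.

**Theorem 1.** *For every partition into zones and every covering rule $\zeta$,*

$$\max_{\mathbf z}G(\mathbf z)\ \ge\ V-\sqrt{2\kappa V\,H(\zeta)}.\tag{3}$$

*In particular,*

$$V-\max_{\mathbf z}G(\mathbf z)\ \le\ \sqrt{2\kappa V\sum_i(n_i-1)\ln(c_i+1)}.\tag{4}$$

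The proof draws the hindsight allotment before selling starts. It then simulates a demand path that is conditioned to produce this allotment, while keeping the simulated path as close as possible to the real one. A sale is made only when the two paths agree. The entropy controls the revenue lost to disagreements.

As an illustration, consider two subnetworks with $I$ legs in total, capacities of order $c$, a bounded price ratio, and one leg in common. By (4), a single division of that leg loses $O(\sqrt{Ic\log(2c)})$, whatever the arrival probabilities. The usual guarantee for a static policy is of order $I\sqrt c$.

### 3.2. Choosing the Zones

We need zones of small diameter that share few resources. An *$(r,\beta)$-zoning* is a random partition of the products with three properties:

1. Every zone has diameter at most $r$.
2. Each product uses a shared resource with probability at most $\beta$.
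3. $\mathbb E[n_i(n_i-1)]\le\beta$ for every resource $i$.

**Proposition 1.** *If an $(r,\beta)$-zoning exists, then*

$$\Delta_r\le\beta\qquad\text{and}\qquad\Delta_r\le\frac{2\sqrt\kappa}{c}+\sqrt{\frac{6\kappa L\beta\ln(2Ic)}{c}}.$$

The second bound uses a covering rule that splits a resource evenly unless its sales are high. The entropy can then be charged to sales, so we need not assume that resources are heavily loaded.

**Lemma 1.** *Every network has an $(r,\,36\ln(2I)/r)$-zoning for $r\ge16\ln(2I)$. Every hotel network has an $(r,\,4/r)$-zoning for $r\ge2$.*

The first construction is the exponential-shift clustering of Miller et al. (2013, 2015). The second is a shifting argument in the manner of Baker (1994). We include both proofs because we need the particular properties above.

### 3.3. The Loss of Local Policies

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance and every $r\ge1$,*

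$$\Delta_r\le C\min\left\{\sqrt{\frac{\ln(2Lc)}c},\ \ \ln(2Ic)\sqrt{\frac{L\kappa}{cr}},\ \ \frac{\ln(2I)}r\right\}.\tag{5}$$

*For every hotel network, regardless of the number of nights,*

$$\Delta_r\le C\min\left\{\sqrt{\frac{\ln(2Lc)}c},\ \ \sqrt{\frac{L\kappa\ln(2Lc)}{cr}},\ \ \frac1r\right\}.\tag{6}$$

In particular, (5) gives $\Delta_r=O(\sqrt L\,\ln(2Ic)\,\Lambda)$. For hotels with bounded $L$ and $\kappa$, any radius that grows faster than $\log c$ gives a relative loss of $o(1/\sqrt c)$. This holds uniformly over the number of nights and the arrival probabilities.

The hotel zones of Lemma 1 span at most $rL$ nights, and only consecutive zones share nights. The best allotment is therefore found by a longest-path computation over the zones' value functions. The work is exponential in $rL$ but linear in the number of zones. For general networks, Theorem 2 is an existence result.

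## 4. Limits of Local Policies

Section 4.1 shows that each of the three terms in (1) is necessary. Section 4.2 shows that (5) must depend on the size of the network.

### 4.1. A Matching Lower Bound

**Theorem 3.** *For all integers $c,r\ge1$ and every $\kappa\ge2$, there is an instance with at most $6r$ resources, capacities between $c$ and $6c$, prices in $[1,\kappa]$, and $L\le3$, such that*

$$\Delta_r\ge\Lambda(c,r,\kappa)/320.$$

*For $\kappa=2$, the instance is a hotel network with stays of at most two nights.*

The instance extends Example 1. To obtain the dependence on $\kappa$, we add links that double a fluctuation in quantity while halving the value of a unit. An expensive fluctuation can then travel along a long chain of cheap resources.

For hotels with fixed $L\ge2$ and $\kappa\ge2$, Theorems 2 and 3 determine the worst-case loss within a factor $O(\sqrt{\log(2c)})$. For $r\ge c$, they determine it within a constant factor. Taking $r=2$ shows that product-based bid prices can lose a fraction $\Omega(1/\sqrt c)$ on a small hotel network, however their coefficients are selected.

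### 4.2. Networks in Which No Fixed Radius Suffices

**Theorem 4.** *The following statements hold for instances in which all capacities and all prices equal one.*

*(a) For every integer $h\ge5$, there is $L=O(h^{13}\log h)$ such that, for every $r$, some instance with products of size at most $L$ has $V_r\le(4/h)V$.*

*(b) There is a constant $\epsilon>0$ such that, for every $r$, some hub-and-spoke instance has $\Delta_r\ge\epsilon$.*

Neither $L$ nor $\epsilon$ depends on $r$. We have not optimized them, and $\epsilon$ is very small. The networks in (b) have many spokes, and each leg takes part in a bounded number of connections. If every connection were a product, the product graph would have a small diameter, and the radius would not be a meaningful restriction.

Both parts use a random system of equations. Most of its equations can be satisfied, but only by a solution that reacts strongly to small changes in the input. Fix $h\ge5$ and set

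$$\theta=h^{-2},\qquad p=48h^3,\qquad d=240h^5.$$

Let $q$ be the smallest power of two with $q\ge(2p+2)^{24h^2}$, and let $Q=q^{2h}$. Write $[q]=\{0,\ldots,q-1\}$.

There are $m$ *positions*. Each position $e$ has a neighborhood $N(e)=\{e,\phi_1(e),\ldots,\phi_d(e)\}$, where the $\phi_k$ are permutations of the positions. We choose them so that

$$\Big|\bigcup_{e\in S}N(e)\Big|\ge(1-1/p)\,m\qquad\text{whenever }|S|\ge\theta m/3.\tag{7}$$

Such permutations exist. A union bound over $S$ and the uncovered set shows that random permutations violate (7) with probability at most $4^m(1-1/p)^{d\theta m/3}\le4^m\exp(-5m/3)<1$.

A *labeling* is a vector $\sigma\in[Q]^m$, and $\sigma[e]$ denotes its restriction to $N(e)$. A *table* at $e$ is a function on $[Q]^{N(e)}$. Random tables have independent uniform entries.

**Lemma 2.** *Let $g_1,\ldots,g_m$ be independent random tables with values in a set of size $R\le\sqrt Q$, and fix targets $y_1,\ldots,y_m$ in that set. Then*

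$$\mathbb E\max_\sigma\big|\{e:g_e(\sigma[e])=y_e\}\big|\ge3m/4.$$

Now fix tables $g=(g_e)$ with values in $[q]$. A *selector* takes as input another family $\xi=(\xi_e)$ of such tables. It returns two labelings $\sigma,\sigma'$ and a set $S$ of positions with

$$\xi_e(\sigma[e])=g_e(\sigma'[e]),\qquad\forall e\in S.$$

The selector is *$K$-stable* if changing one table $\xi_e$ changes each of $\sigma$, $\sigma'$ and $S$ in at most $K$ positions.

**Lemma 3.** *Fix $h$ and $K$, and let $m$ be sufficiently large. With probability at least $1-2^{1-m}$ over random $g$, every $K$-stable selector satisfies $\mathbb E_\xi|S|<2\theta m$ on random input $\xi$.*

The proof of Theorem 4 arranges the requests so that every radius-$r$ policy defines a stable selector.

## 5. Conclusion

We have quantified how much of the network effect a policy can capture from nearby information. For products of bounded size, the worst-case loss is given by (1) up to logarithmic factors. With a bounded price ratio and $r\le c$, it is of order $1/\sqrt{cr}$ up to these factors. On hotel networks, the radius needed for a given accuracy does not depend on the size of the network. On hub-and-spoke networks with unit capacities, it does.

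Several questions remain. First, our bounds leave logarithmic gaps, and Theorem 4 does not determine the rate at which the radius must grow with $I$. Second, our lower bounds use time-varying demand, and stationary demand may allow a faster decay in $r$. Third, a zone-based policy tracks its own sales on shared resources. We do not know whether remaining capacities alone give the same guarantee. Lastly, it would be useful to attain the guarantee with a compact approximate linear program in each zone.

# Electronic Companion

## EC.1. Technical Proofs

We use the bounded differences inequality (McDiarmid 1989) in the following form. Suppose $Y$ is a function of $m$ independent inputs, and changing one input changes $Y$ by at most $K$. Then, for $a\ge0$, each of the events $Y\ge\mathbb EY+a$ and $Y\le\mathbb EY-a$ has probability at most $\exp(-2a^2/(mK^2))$.

### EC.1.1. Proof of Theorem 1

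*Step 1: The split problem.* Fix $\mathbf z$, and treat each pair $(i,Z)$ as a separate resource with capacity $z_{i,Z}$. Different zones now use disjoint resources. Backward induction in (2) shows that the value function is the sum of the zones' value functions. Hence every nonanticipating policy whose sales fit within $\mathbf z$ earns at most $G(\mathbf z)$, even if it randomizes and observes the whole network.

*Step 2: A simulated demand path.* Before selling starts, draw $\mathbf z$ from the distribution of $\zeta$, independently of the real demand. We construct a simulated path $\tilde\omega$ one period at a time. Given $\tilde\omega_1,\ldots,\tilde\omega_{t-1}$, let $\hat\lambda_{t,j}$ be the probability that a demand path has entry $j$ in period $t$, conditional on this prefix and on $\zeta=\mathbf z$. Note that $\hat\lambda_{t,j}=0$ whenever $\lambda_{t,j}=0$.

When the real outcome is $j\in\mathcal J\cup\{0\}$, *keep* it with probability $\min\{1,\hat\lambda_{t,j}/\lambda_{t,j}\}$, in which case $\tilde\omega_t=j$. Otherwise, draw $\tilde\omega_t$ with probabilities proportional to $(\hat\lambda_{t,j'}-\lambda_{t,j'})^+$. Given the past, outcome $j$ occurs and is kept with probability $\min\{\lambda_{t,j},\hat\lambda_{t,j}\}$, and $\tilde\omega_t=j$ with probability $\hat\lambda_{t,j}$.

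Thus, given $\mathbf z$, the path $\tilde\omega$ has the distribution of a demand path conditioned on $\zeta=\mathbf z$. In particular, $\zeta(\tilde\omega)=\mathbf z$ with probability one. Averaged over $\mathbf z$, the path $\tilde\omega$ has the original demand distribution.

Run $\pi^*$ on $\tilde\omega$, and accept a real request exactly when it is kept and $\pi^*$ accepts it. This policy is nonanticipating. Its sales are a subset of the simulated sales, so they fit within $\mathbf z$. By Step 1, its expected revenue $V'$ is at most $\max_{\mathbf z}G(\mathbf z)$.

*Step 3: The loss.* Let $u_{t,j}\in\{0,1\}$ indicate whether $\pi^*$ would accept $j$ after the simulated prefix. Then $V=\mathbb E\sum_{t,j}f_ju_{t,j}\hat\lambda_{t,j}$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$V-V'=\mathbb E\sum_{t,j}f_ju_{t,j}(\hat\lambda_{t,j}-\lambda_{t,j})^+\le\Bigg(\mathbb E\sum_{t,j}f_j^2u_{t,j}\hat\lambda_{t,j}\Bigg)^{1/2}\Bigg(\mathbb E\sum_{t,j}\frac{\big((\hat\lambda_{t,j}-\lambda_{t,j})^+\big)^2}{\hat\lambda_{t,j}}\Bigg)^{1/2}.$$

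The first expectation on the right is at most $\kappa V$. For the second, we use

$$\frac{((a-b)^+)^2}{2a}\le a\ln\frac ab-a+b,\qquad a\ge0,\ b>0.$$

This holds because the right side, as a function of $a$, vanishes together with its derivative at $a=b$ and has second derivative $1/a$. Sum the inequality over all possible outcomes, including $0$, so that the linear terms cancel. The second expectation is then at most

$$2\,\mathbb E\sum_t\sum_{j\in\mathcal J\cup\{0\}}\hat\lambda_{t,j}\ln\frac{\hat\lambda_{t,j}}{\lambda_{t,j}}=2\,\mathbb E\ln\prod_t\frac{\hat\lambda_{t,\tilde\omega_t}}{\lambda_{t,\tilde\omega_t}}=2\,\mathbb E\ln\frac1{\mathbb P(\zeta=\mathbf z)}=2H(\zeta).$$

This proves (3).

For (4), give $n_i-1$ of the zones that use resource $i$ exactly what they sell under $\pi^*$, and give the last zone the remainder. This covering rule takes at most $\prod_i(c_i+1)^{n_i-1}$ values. $\square$

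### EC.1.2. Proof of Proposition 1

For the first bound, give each unshared resource to its zone. Simulate $\pi^*$ on the real demand, and carry out only the sales of products that use no shared resource. Averaged over the zoning, this earns at least $(1-\beta)V$. By Step 1 of the preceding proof, some zone-based policy earns at least as much.

For the second bound, suppose first that $V<1/2$. Let $D$ be the expected total number of requests. Accepting the first request earns at least $1-\exp(-D)$, so $D<1$. The radius-1 policy that accepts every feasible request rejects one only if at least $c$ requests came earlier. This event is independent of the current request and has probability at most $D/c$. Hence $\Delta_r\le1/c$.

Now suppose $V\ge1/2$. Let $s_i$ be the expected number of units of resource $i$ sold by $\pi^*$. Since prices are at least one, $\sum_is_i\le LV$. We can therefore fix a realization of the zoning with

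$$\sum_in_i(n_i-1)s_i\le\beta LV.$$

Call a shared resource *heavy* on a demand path if $\pi^*$ sells more than $c_i/n_i$ units of it. By Markov's inequality, this has probability $p_i\le n_is_i/c_i$. Define a covering rule as follows:

- An unshared resource goes to its zone.
- A shared resource that is not heavy gives $\lfloor c_i/n_i\rfloor$ units to each of its zones.
- A heavy resource is divided as in the proof of (4).

For any $\delta>0$, the indicator of heaviness has entropy at most $p_i\ln(1/\delta)+\delta$. This follows from Gibbs' inequality, applied with the probabilities $\delta/(1+\delta)$ and $1/(1+\delta)$. Take $\delta=1/(Ic^2)$. Entropy is subadditive and $\ln(x+1)/x$ is decreasing, so

$$H(\zeta)\le\frac1{c^2}+\sum_{i\text{ shared}}\frac{n_is_i}{c_i}\Big[\ln(Ic^2)+(n_i-1)\ln(c_i+1)\Big]\le\frac1{c^2}+\frac{3\ln(2Ic)}c\,\beta LV.$$

Theorem 1 gives $\Delta_r\le\sqrt{2\kappa H(\zeta)/V}$. The claim follows from $V\ge1/2$. $\square$

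### EC.1.3. Proof of Lemma 1

*General networks.* Let $\operatorname{dist}(i,j)$ be the smallest distance from $j$ to a product that uses resource $i$. Give the resources independent exponential shifts $\delta_i$ with rate $\rho=2\ln(2I)/(r-1)$. Assign product $j$ to the resource that maximizes $\delta_i-\operatorname{dist}(i,j)$. Products assigned to the same resource form a zone.

The maximum is nonnegative, because $j$ is at distance zero from its own resources. Thus the zone of resource $i$ has diameter at most $2\delta_i+1$. With probability at least $1/2$, all shifts are at most $(r-1)/2$, and then all diameters are at most $r$.

Let $B$ be a nonempty set of products of diameter at most 2, and put $Y_i=\delta_i-\min_{j\in B}\operatorname{dist}(i,j)$. If a product of $B$ is assigned to $i$, then $Y_i\ge\max_{i'}Y_{i'}-2$. Hence, if more than $k$ zones meet $B$, the $k+1$ largest scores are finite and within 2 of one another.

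Condition on which resources have the $k$ largest scores and on all other scores. Let $y$ be the largest of these other scores. The top $k$ scores are independent, each conditioned to exceed $y$. By memorylessness, each exceeds $y+2$ with probability at least $\exp(-2\rho)$. Therefore

$$\mathbb P(\text{more than }k\text{ zones meet }B)\le\psi^k,\qquad\psi=1-\exp(-2\rho).$$

Since $r\ge16\ln(2I)>11$, we have $\psi\le4.4\ln(2I)/r\le0.275$. Taking $B$ to be a product together with its neighbors shows that the product uses a shared resource with probability at most $\psi$. Taking $B$ to be the products that use resource $i$ gives

$$\mathbb E[n_i(n_i-1)]\le\sum_{k\ge1}2k\psi^k=\frac{2\psi}{(1-\psi)^2}\le4\psi.$$

Conditioning on all shifts being at most $(r-1)/2$ at most doubles these bounds. Finally, $8\psi\le36\ln(2I)/r$.

*Hotel networks.* Treat each connected component separately. Let $j_0$ be a product that contains the component's first night. Let layer $k$ consist of the products at distance $k$ from $j_0$. Layers $0,\ldots,k$ cover all nights from the first up to some night $R_k$.

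Suppose $k\ge1$ and layer $k+1$ is nonempty. Each product of that layer meets the interval $(R_{k-1},R_k]$. This interval is contained in a product $j_k$ of layer $k$, namely one that ends at $R_k$. So for all $k\ge0$, every product of layer $k+1$ is adjacent to $j_k$. It follows that any $r-1$ consecutive layers have diameter at most $r$.

Group the layers into bands of $r-1$, with a uniformly random offset. The products that use a given resource lie in at most two consecutive layers. Thus $n_i\le2$ and $\mathbb P(n_i=2)\le1/(r-1)$. A product can use a shared resource only if a band boundary is next to its layer. Both required bounds therefore hold with $\beta=2/(r-1)\le4/r$. $\square$

### EC.1.4. Proof of Theorem 2

*The first term.* This is the standard argument for static policies. Let $(y_j^*)$ solve the deterministic linear program, so that $\sum_jf_jy_j^*\ge V$. Put $\delta=\sqrt{2\ln(2Lc)/c}$. We may assume $\delta<1$. Flag each request for $j$ independently with probability $(1-\delta)y_j^*/\sum_t\lambda_{t,j}$, and accept a flagged request whenever it is feasible. This policy has radius 1.

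The number of earlier flagged requests that use resource $i$ is a sum of independent indicators with mean at most $(1-\delta)c_i$. By the Chernoff bound, it reaches $c_i$ with probability at most $\exp(-\delta^2c/2)$. Hence $\Delta_r\le\delta+1/(2c)$.

*The other terms of (5).* If $r<16\ln(2I)$, the third bound is trivial. The second then follows from the first, since $\ln(2Lc)\le L\ln(2c)$.

Otherwise, Lemma 1 and Proposition 1 give the third bound. They also give the second bound when $r\le c$, because $1/c\le1/\sqrt{cr}$. When $r>c$, the second bound follows from the third.

*The other terms of (6).* For $r=1$, the third bound is trivial and the second follows from the first. For $r\ge2$, Lemma 1 and Proposition 1 give $\Delta_r\le4/r$. This also implies the second bound when $r>c$.

It remains to treat $2\le r\le c$. Cut the sequence of nights into pieces of $cL$ nights, with a random offset, and discard the products that cross a cut. Each product is discarded with probability at most $1/c$. For some offset, the optimal values of the pieces therefore sum to at least $(1-1/c)V$.

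Discarding products does not shorten distances. Hence radius-$r$ policies for the pieces combine into a radius-$r$ policy for the original instance. Applying Proposition 1 to each piece, with $I\le cL$ and $\beta=4/r$, gives

$$\Delta_r\le\frac1c+\frac{2\sqrt\kappa}c+\sqrt{\frac{24\kappa L\ln(2Lc^2)}{cr}}.$$

This implies the second bound. $\square$

### EC.1.5. Proof of Theorem 3

Let $w$ be the largest power of two that is at most $\min\{\kappa/2,r,\sqrt c\}$, and let $u=\lfloor\min\{r/w,c/w^2\}\rfloor\ge1$. Then

$$uw\le r,\qquad w^2u\le c,\qquad w^2u\ge\tfrac12\min\{rw,c\}\ge\tfrac18\min\{\kappa r,r^2,c\}.\tag{EC.1}$$

*Step 1: The instance.* Arrange main resources $1,\ldots,n$ in a chain. Every resource has a weight $\mu_i$, starting with $\mu_1=w$. Consecutive main resources are joined by one of two kinds of link:

- A *plain link* is one product $\{i,i+1\}$, and $\mu_{i+1}=\mu_i$.
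- A *doubling link* adds two resources $i',i''$ and three products $\{i,i',i''\}$, $\{i',i+1\}$ and $\{i'',i+1\}$. The resources $i'$, $i''$ and $i+1$ have weight $\mu_i/2$.

The chain consists of $u$ plain links, then $\log_2w$ doubling links, and then $r$ plain links. Thus $\mu_n=1$. Add a *terminal* product $\{n\}$. We call all these products *regular*. The price of a regular product is the total weight of its resources. For each $i\le u$, also add a *premium* product $\{i\}$ with price $2w$.

The capacity of a resource is $2c$ times the number of regular products that use it, plus $c$ if it has a premium product. There are at most $6r$ resources, capacities lie between $c$ and $6c$, and prices lie in $[1,2w]\subseteq[1,\kappa]$. If $\kappa=2$, there are no doubling links, so this is a hotel network.

Demand arrives in three phases:

1. For $i=1,\ldots,u$ in order, premium product $i$ is requested with probability $1/2$ in each of $2c$ periods. Let $D_i$ be its total demand.
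2. There are $4c$ certain requests for the terminal product.
3. There are $4c$ certain requests for each other regular product.

For any policy, let $b_i$ be the premium sales on resource $i$, and let $\ell_i$ be the capacity left at the end. The revenue is $\sum_i\mu_i(c_i-\ell_i)+w\sum_{i\le u}b_i$. Its expectation equals $\bar V-\mathbb E X$, where

$$\bar V=\sum_i\mu_ic_i+wuc,\qquad X=\sum_i\mu_i\ell_i+w\sum_{i\le u}(D_i-b_i)\ge0.$$

The regular prices sum to at most $2uw+8w+2r+1$. Therefore

$$V\le\bar V\le2c(2uw+8w+2r+1)+2wuc\le28cr.$$

*Step 2: Local policies.* Define signed weights $\nu_i=\pm\mu_i$, starting from $\nu_1=w$. Across a plain link, set $\nu_{i+1}=-\nu_i$. Across a doubling link, set $\nu_{i'}=\nu_{i''}=-\nu_i/2$ and $\nu_{i+1}=\nu_i/2$. These weights sum to zero on every regular product except the terminal one.

Let $y$ be the terminal sales. Then $\sum_i\nu_i(c_i-\ell_i)=\sum_{i\le u}\nu_ib_i+\nu_ny$, and so

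$$X\ge\Big|\sum_{i\le u}\nu_iD_i+\nu_ny-\sum_i\nu_ic_i\Big|.$$

No product within distance $r$ of the terminal product is requested in the first phase. Under a radius-$r$ policy, $y$ is therefore a function of the seed alone.

Up to an additive constant, $\sum_{i\le u}\nu_iD_i$ is $w$ times a $\mathrm{Binomial}(2k,1/2)$ variable, with $k=uc$. The mean absolute deviation of this binomial about any point is at least that about its median, which is $k\binom{2k}k4^{-k}\ge\sqrt k/2$. Hence

$$V_r\le\bar V-w\sqrt{uc}/2.$$

*Step 3: An unrestricted policy.* Let $B=\lceil\sqrt{uc}\,\rceil$ and $s_0=0$. For $i=1,\ldots,u$, accept up to $c+B-s_{i-1}$ premium requests on resource $i$. Put $\tilde s_i=c-D_i-s_{i-1}$, and let $s_i$ be its projection onto $[-B,B]$. Plan to sell $2c+s_i$ units of product $\{i,i+1\}$.

If $\tilde s_i>B$, exactly $\tilde s_i-s_i$ units of resource $i$ are left over. If $\tilde s_i<-B$, exactly $s_i-\tilde s_i$ premium requests are rejected. In every case, resource $i$ contributes $w|\tilde s_i-s_i|$ to $X$.

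Choose the remaining regular sales from left to right so that all other resources are exactly filled. The deviation from $2c$ keeps its magnitude across a plain link and doubles across a doubling link. It is thus at most $wB\le2w\sqrt{uc}\le2c$, by (EC.1). All planned quantities lie in $[0,4c]$, and they are known at the end of the first phase. The plan can therefore be carried out.

We have $\tilde s_i^2\ge s_i^2+2B|\tilde s_i-s_i|$ and $\mathbb E\tilde s_i^2=\mathbb Es_{i-1}^2+c/2$. Summing over $i$ gives $\mathbb EX\le wuc/(4B)\le w\sqrt{uc}/4$. Together with Step 2 and (EC.1), this yields

$$\Delta_r\ge\frac{w\sqrt{uc}}{112\,cr}\ge\frac{\Lambda(c,r,\kappa)}{112\sqrt8}\ge\frac{\Lambda(c,r,\kappa)}{320}.\qquad\square$$

### EC.1.6. Proof of Lemma 2

We combine a second-moment bound with concentration, following Frieze (1990). Let $A$ be the number of labelings that satisfy all $m$ equations. Two labelings $\sigma,\sigma'$ both satisfy them with probability $R^{-2m+k}$, where $k=|\{e:\sigma[e]=\sigma'[e]\}|$. Because $e\in N(e)$, the number $k$ is at most the number of coordinates in which the labelings agree. Averaging over all pairs of labelings gives

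$$\frac{\mathbb EA^2}{(\mathbb EA)^2}\le(1+R/Q)^m\le\exp(m/\sqrt Q).$$

Thus $\mathbb P(A>0)\ge\exp(-m/\sqrt Q)$.

Let $Y$ be the largest number of equations that can be satisfied together. Changing one table changes $Y$ by at most one. Hence

$$\exp(-m/\sqrt Q)\le\mathbb P(Y=m)\le\exp\big(-2(m-\mathbb EY)^2/m\big).$$

It follows that $m-\mathbb EY\le mQ^{-1/4}\le m/4$. $\square$

### EC.1.7. Proof of Lemma 3

Let $\xi^0,\ldots,\xi^p$ be independent random families of tables. A *configuration* is a triple $(\sigma,\sigma',\nu)$ of two labelings and a vector $\nu\in\{0,\ldots,p\}^m$ of table versions. Position $e$ is *matched* if $\xi_e^{\nu_e}(\sigma[e])=g_e(\sigma'[e])$.

Consider a sequence of configurations numbered $0,\ldots,p$. Position $e$ is *old* at step $k$ if the pair $(\nu_e,\sigma[e])$ occurred at $e$ at an earlier step, and $\sigma'[e]$ also occurred at $e$ at an earlier step, possibly a different one. Otherwise it is *new*. The sequence is a *ladder* if each step $k\ge1$ has at least $\theta m/3$ old positions and at least $\theta m/3$ positions that are new and matched.

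*Step 1: Ladders are unlikely.* We count the sequences that have enough old positions at every step. This condition does not depend on the tables.

There are $Q^{2m}$ choices for the initial labelings. At each later step, (7) implies that all but $m/p$ coordinates of each labeling repeat an earlier value. Each such labeling therefore has at most $(p+1)^mQ^{m/p}$ possibilities. The version vectors have at most $(p+1)^{(p+1)m}$ possibilities in total. There are at most $2^{pm}$ ways to designate, at every step, a set of at least $\theta m/3$ new positions. The total count is at most

$$\big[Q^4(p+1)^{3p+1}2^p\big]^m.$$

Fix such a sequence and such sets, and reveal the table entries that the sequence reads, step by step. A new position reads at least one entry that has not been revealed. It is therefore matched with conditional probability $1/q$, independently of the other positions. All designated positions are matched with probability at most $q^{-p\theta m/3}=q^{-16hm}$.

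We have $Q^4=q^{8h}$ and $q^{8h}\ge(2p+2)^{4p}$. So a ladder exists with probability at most $2^{-m}$. By Markov's inequality, except for a set of $g$ of probability at most $2^{1-m}$,

$$\mathbb P(\text{a ladder exists}\mid g)\le1/2.\tag{EC.2}$$

*Step 2: A successful stable selector produces a ladder.* Fix $g$ satisfying (EC.2). Suppose that a $K$-stable selector has $\mathbb E|S|\ge2\theta m$.

Start from $\xi^0$. Replace its tables one at a time by those of $\xi^1$, then by those of $\xi^2$, and so on. This gives inputs at times $\tau=0,\ldots,pm$, each distributed as $\xi$. At each time, the selector's output defines a configuration in which every position of $S$ is matched. By bounded differences, $|S|\ge\theta m$ at all times, except with probability at most

$$(pm+1)\exp(-2\theta^2m/K^2).$$

For large $m$, this is less than $1/2$. Assume from now on that $|S|\ge\theta m$ at all times.

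Select the configuration at time $\tau_0=0$. Suppose configurations have been selected at times $\tau_0<\cdots<\tau_{k-1}\le(k-1)m$. For $\tau\ge\tau_{k-1}$, let $n(\tau)$ be the number of positions of $S$ at time $\tau$ that are new relative to the selected configurations. Then $n(\tau_{k-1})=0$. Also $n(km)\ge\theta m$, because no selected configuration uses version $k$.

Each coordinate lies in at most $d+1$ neighborhoods, so one replacement changes $n(\tau)$ by at most $1+K+2(d+1)K$. For large $m$, this is at most $\theta m/3$.

Let $\tau_k\le km$ be the first time after $\tau_{k-1}$ with $n(\tau_k)\ge\theta m/3$. Then $n(\tau_k)\le2\theta m/3$, so at least $\theta m/3$ positions are old at that time. Continuing to $k=p$ produces a ladder. Thus a ladder exists with probability greater than $1/2$, which contradicts (EC.2). $\square$

### EC.1.8. Proof of Theorem 4

*Step 1: An arrival order that makes local policies stable.* Call positions $e,e'$ adjacent if $N(e)\cap N(e')\ne\emptyset$. This graph has degree at most $(d+1)^2$. Color it so that distinct positions within distance $r$ receive different colors. A number $\chi$ of colors that depends only on $h$ and $r$ suffices.

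In both constructions below, each product and each period belongs to a position. Products that share a resource belong to equal or adjacent positions. The horizon has at most $h$ phases, and within each phase we order the periods by the color of their position. This divides the horizon into at most $h\chi$ blocks.

By fixing the seed, it suffices to consider deterministic radius-$r$ policies. Within a block, the decisions at a position depend only on that position's own requests and on the earlier blocks' history within distance $r$. A change in the requests at one position therefore spreads by at most distance $r$ per block. It affects at most $K_0$ positions, where $K_0$ does not depend on $m$.

We apply Lemma 3 with $K=(d+1)K_0+1$, and take $m$ large.

*Step 2: The instance for part (a).* For each phase $s=1,\ldots,h$ and each position $e$, introduce two symbols: a label $\sigma_{s,e}\in[Q]$ and a key $y_{s,e}\in[q]$. For all $s'<s$, fix a table $g_{s',s,e}$ at $e$ with values in $[q]$.

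The *group* $(s,e)$ has one product for each $\alpha\in[Q]^{N(e)}$ and $b\in[q]$. This product asserts

$$\sigma_s[e]=\alpha,\qquad y_{s,e}=b,\qquad y_{s',e}=g_{s',s,e}(\alpha)\quad\forall s'<s.$$

As in Feige et al. (1996), we make two products conflict exactly when they lie in the same group or assert different values for a symbol. Give each group one resource that all its products use. For each symbol, each pair of groups that assert it, and each of its binary digits, create two resources numbered 0 and 1. A product of the first group uses the resource numbered by its digit. A product of the second group uses the resource numbered by the complement of its digit. They use the same resource exactly when their digits differ.

All capacities and prices equal one. The size of a product is at most

$$L=1+(d+1)d\log_2Q+h^2\log_2q=O(h^{13}\log h).$$

Phase $s$ has one period for each pair $(e,\alpha)$. The request in that period is for the product $(\alpha,b)$ of group $(s,e)$, with $b$ uniform on $[q]$. Write $b=\xi_{s,e}(\alpha)$. The demand in phase $s$ is then a random family of tables $\xi_s$.

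Consider the following unrestricted policy. At the start of phase $s$, the earlier keys have been fixed. Choose $\sigma_s$ to maximize the number of positions $e$ with

$$g_{s',s,e}(\sigma_s[e])=y_{s',e},\qquad\forall s'<s.$$

At these positions, accept the request in period $(e,\sigma_s[e])$, and reject all other requests. At every position, set $y_{s,e}=\xi_{s,e}(\sigma_s[e])$. All sales agree with a single assignment of the symbols, so they are feasible.

Now draw the tables $g$ at random. The tables used in phase $s$ are independent of the earlier keys. Together they take values in a set of size $q^{s-1}\le\sqrt Q$. Lemma 2 therefore gives $\mathbb E_gV\ge3hm/4$. Since $V\le hm$, we have $V\ge hm/2$ with probability at least $1/2$. For large $m$, we can fix $g$ so that this holds and, for every pair $s'<s$, the conclusion of Lemma 3 holds for the family $(g_{s',s,e})_e$.

Consider a deterministic radius-$r$ policy. Let $S_s$ be the set of positions with a sale in phase $s$. Let $\sigma_s$ be the labeling asserted by these sales, with unasserted labels set to zero. Fix $s'<s$ and the demand in all phases other than $s'$. For $e\in S_{s'}\cap S_s$, feasibility requires

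$$\xi_{s',e}(\sigma_{s'}[e])=g_{s',s,e}(\sigma_s[e]).$$

By Step 1, the map from $\xi_{s'}$ to $(\sigma_{s'},\sigma_s,S_{s'}\cap S_s)$ is a $K$-stable selector. Hence $\mathbb E|S_{s'}\cap S_s|\le2\theta m$. Since $k\le1+\binom k2$ for every integer $k\ge0$, the policy earns

$$\mathbb E\sum_s|S_s|\le m+\sum_{s'<s}\mathbb E|S_{s'}\cap S_s|\le m+h^2\theta m=2m.$$

Thus $V_r\le(4/h)V$.

*Step 3: The instance for part (b).* Take $h=5$, so that $2\theta=2/25$. By Lemmas 2 and 3 and Markov's inequality, we can fix one family $g$ with two properties. First, the conclusion of Lemma 3 holds. Second, for uniformly random keys $y\in[q]^m$, the best labeling $\sigma$ satisfies on average at least $m/2$ of the equations $g_e(\sigma[e])=y_e$.

For each binary digit $b$ of each key $y_e$ and each label $\sigma_e$, create an inbound leg $b$ and two outbound legs $(b,0)$ and $(b,1)$. The two connections from leg $b$ to these legs are products, and they belong to position $e$. Selling the connection to $(b,k)$ *sets* the digit to $k$.

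Next, take each equation $e$ and each assignment $\alpha$ of its digits that violates it. Create an inbound *test leg* $(e,\alpha)$. It has a one-leg product, and a connection to $(b,\alpha_b)$ for each digit $b$ in the equation. These products belong to position $e$. All capacities and prices equal one.

Let $M\ge d+1$ be a constant that bounds both the number of inbound legs per position and the number of tests that share a digit with any given test. It does not depend on $r$ or $m$. Put $\gamma=1/(4M^2)$. Demand arrives in three phases:

1. Each key digit has one period, in which one of its two connections is requested, each with probability $1/2$. These requests define the keys $y$.
2. For each label digit, both connections are requested with certainty, one after the other.
3. For each test, the one-leg product is requested with probability $1-\gamma$. Each of the test's connections is then requested with certainty.

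Every product uses exactly one inbound leg. The revenue therefore equals the number of inbound legs minus the number left unused, and $V\le Mm$.

An unrestricted policy can set the keys as requested, set the best labeling, and accept every feasible request in the third phase. A test leg then stays unused only if its one-leg request is absent and one of two things happens. Either its assignment is the actual one, or another test that shares a digit with it also lacks its one-leg request. The expected number of unused inbound legs is at most

$$\gamma m/2+M^2\gamma^2m=3\gamma m/4.$$

Now consider a deterministic radius-$r$ policy. Let $U$ be the number of digits that it leaves unset. Complete its labeling $\sigma$ with zeros, and let $W$ be the number of equations violated by $\sigma$ and the requested keys.

Represent the keys as $y_e=\xi_e(\mathbf 0)$. The zero labeling, the labeling $\sigma$, and the set of satisfied equations then form a $K$-stable selector, by Step 1. Thus $\mathbb EW\ge23m/25$.

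At least $W-(d+1)U$ violated equations have all their digits set. For each of them, the test of the actual assignment has no available connection. Its leg therefore stays unused with conditional probability at least $\gamma$. Each unset digit also leaves an inbound leg unused. Since $\gamma(d+1)\le1$, the expected number of unused inbound legs is at least

$$\mathbb E\big[U+\gamma\big(W-(d+1)U\big)\big]\ge\gamma\,\mathbb EW\ge23\gamma m/25.$$

It follows that $V-V_r\ge\gamma m/6$. Hence $\Delta_r\ge\gamma/(6M)$, a positive constant that does not depend on $r$. $\square$
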